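# Automatic Learning from Repetitive Texts without Background Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

Hölzl, Jain, Schlicht, Seidel and Stephan proved that Angluin's tell-tale condition characterises the automatic families which are automatically learnable from fat or thick text, and also those which are verifiable from balanced or thick text. We give a simpler proof of the whole characterisation. One lemma on initial segments serves for both fat and balanced text, a telescoping sum replaces a division spread over many learning cycles, and a four-step translation of thick text into fat text replaces the simulation of a Turing machine. We use only the standard closure properties of automatic relations and assume no theorem of learning theory.

**Keywords:** Inductive inference, automatic family, tell-tale condition, fat text, balanced text, thick text.

## 1. Introduction

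In the model of Gold (1967), a learner reads an enumeration of a language, called a text, and has to settle on an index for that language. Angluin (1980) characterised the learnable indexed families by means of tell-tale sets, which are finite sets separating a language from its proper sublanguages in the family. Jain, Luo and Stephan (2012) considered families and learners which are both given by finite automata. Such learners cannot retain all their data, and tell-tale sets alone do not guarantee their success. Jain, Luo and Stephan showed that tell-tale sets do suffice on fat texts, which repeat each datum infinitely often. Flammarion, Pabbaraju, Papazov, Stouras and Svensson (2026) observe a similar effect for space-bounded learners of finite classes of regular languages.

Hölzl, Jain, Schlicht, Seidel and Stephan (2017) studied two further kinds of text. In a balanced text all words of the language have the same multiplicity, which is unknown and may be infinite. In a thick text the multiplicities are finite but grow rapidly. They also studied verifiers, which decide in the limit whether a given index is correct. Their main result, Theorem 5.2 below, says that for automatic families the tell-tale condition is equivalent to each of the following: recursive learnability, verifiability from balanced text, verifiability from thick text, automatic learnability from fat text and automatic learnability from thick text.

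Their proof is the only one we know for balanced and thick text. It imports the theorems of Angluin and of Jain, Luo and Stephan, and both of its constructions run a non-automatic computation in the background, one step per datum. The verifier compares a quotient of two counters with the cardinality of a tell-tale set and restarts whenever a counter changes. The learner for thick text simulates a three-tape Turing machine which runs Angluin's learner. The present proof needs neither the imported theorems nor the background computations. It rests on three observations.

1. On a fat text, a single update rule approximates the target language by initial segments of languages in the family.
2. Arrange a finite set of numbers in increasing order around a circle, and give each number the weight "next number minus this number". Only the empty subset and the whole set have total weight zero. So a sum detects missing words without knowledge of the size of the set or of the common finite multiplicity.
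3. A thick text can be translated automatically into a fat text, independently of the family.

Several ingredients come from earlier work. The fat-text theorem is due to Jain, Luo and Stephan (2012). As we recall it, their learner also stores an initial segment as an index with a bound, and we claim no novelty for that part. From Hölzl et al. (2017) we keep two ideas: comparing a multiplicity with the time of the last progress, and giving smaller words priority when copying, together with the count which justifies this. They also use sums of data for one particular family in their Theorem 3.5. Case, Jain, Seah and Stephan (2013) cycle through an archive to simulate fat text, for learners with an additional work tape. The necessity proof is the classical diagonal argument of Blum and Blum (1975) and Angluin (1980). Our contribution is the telescoping test and the reduction of all the positive directions to one lemma.

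## 2. Definitions and notations

Fix a finite alphabet $\Sigma$. Words and indices are compared in the length-lexicographic order, written $<$, and $\mathrm{ll}(x)$ is the number of words in $\Sigma^*$ below $x$. For a language $L$ and a word $c$, let
$$L[c]=\{x\in L: x\le c\}.$$

The *convolution* of a tuple of words is obtained by writing them on parallel tracks, aligned on the left and padded on the right. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. Standard examples are the order $<$, the prefix relation, and adding or deleting one symbol at either end of a word. Addition and comparison of signed integers, written in a fixed base with the least significant digit first, are automatic as well.

**Fact 2.1** (Hodgson (1982); Khoussainov and Nerode (1995))**.** *Every relation or function which is first-order definable from automatic relations is automatic.*

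**Definition 2.2.** A family $\mathcal L=\{L_e:e\in I\}$ of subsets of $\Sigma^*$ is *automatic* if $I$ is regular and the relation $x\in L_e$ is automatic. A *tell-tale set* for $L_e$ is a finite $D\subseteq L_e$ such that no $d\in I$ satisfies $D\subseteq L_d\subsetneq L_e$. The family satisfies the *tell-tale condition* if each member has a tell-tale set.

From now on $\mathcal L$ is a nonempty automatic family. If it satisfies the tell-tale condition, let $c_e$ be the least word for which $D_e=L_e[c_e]$ is a tell-tale set for $L_e$. Such a word exists because every finite subset of $L_e$ which contains a tell-tale set is itself one. The map $e\mapsto c_e$ is automatic by Fact 2.1, and for every $L\in\mathcal L$,
$$L=L_e\iff D_e\subseteq L\subseteq L_e. \tag{1}$$

**Definition 2.3.** A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ in which exactly the words of $L$ occur. For $f:\mathbb N\to\{1,2,\dots,\infty\}$, it is an *$f$-text* if each $x\in L$ occurs exactly $f(\mathrm{ll}(x))$ times. An $f$-text is

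- *balanced* if $f$ is constant;
- *fat* if $f$ is constantly $\infty$;
- *thick* if $f$ has finite values and $f(\mathrm{ll}(x))>6\,|x|\,f(\mathrm{ll}(x)-1)$ for all $x\ne\varepsilon$.

**Definition 2.4.** A *learner* works in cycles $1,2,\dots$. In each cycle it maps its memory, which is a word, and the next datum to a new memory and a conjecture. It is *recursive* or *automatic* if this map is. It *learns* $\mathcal L$ from a kind of text if, on every text of that kind for any $L\in\mathcal L$, its conjectures converge to an index of $L$.

A *verifier* works in the same way, but it first receives an index $e\in I$ and its conjectures are *yes* and *no*. It *verifies* $\mathcal L$ from a kind of text if, for every $e$ and every text of that kind for any $L\in\mathcal L$, it converges to *yes* when $L=L_e$ and to *no* otherwise. Verifiers are automatic unless stated otherwise.

Learners and verifiers are not told $f$. We describe a memory as a fixed number of registers, stored by convolution; the empty initial memory stands for their initial values. By Fact 2.1, a fixed finite list of automatic tests and assignments is one automatic update.

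## 3. Fat and balanced text

Both constructions in this section maintain a finite set $F$, initially empty, by the following rule.

> On reading a word $y\notin F$, check whether $F[y]\cup\{y\}=L_d[y]$ for some $d\in I$. If so, *accept* $y$ and replace $F$ by $F[y]\cup\{y\}$. In all other cases leave $F$ unchanged.

Thus accepting a word discards all larger words, as in a finite-injury construction. A nonempty $F$ is stored as the pair $(d,y)$, where $y$ is the last accepted word and $d$ is least with $F=L_d[y]$. The rule is first-order definable and hence automatic.

**Lemma 3.1.** *Run the rule on any text for $L\in\mathcal L$, and fix a word $c$.*

1. *At all times $F\subseteq L$.*
2. *A word $y\le c$ is accepted in only finitely many cycles.*
3. *Let $m$ be the last such cycle, or $0$ if there is none. If every word of $L[c]$ occurs after cycle $m$, then $F[c]=L[c]$ from the end of cycle $m$ onwards.*

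**Proof.** Only words of the text enter $F$, which gives the first claim.

View $F[c]$ as a bit string indexed by the words up to $c$. Accepting $y>c$ does not change this string. Accepting $y\le c$ increases it lexicographically, since bit $y$ changes from $0$ to $1$ and the earlier bits stay. This can happen only finitely often, and $F[c]$ is constant after cycle $m$.

Suppose that this constant set differs from $L[c]$, and let $y$ be the least word of $L[c]$ which it lacks. Then $F[y]\cup\{y\}=L[y]$, so an occurrence of $y$ after cycle $m$ is accepted. This contradicts the choice of $m$. $\square$

In particular, on a fat text every word of $L$ eventually stays in $F$.

**Theorem 3.2** (Jain, Luo and Stephan (2012))**.** *If $\mathcal L$ satisfies the tell-tale condition, then it is automatically learnable from fat text.*

**Proof.** Conjecture the least $e$ with $D_e\subseteq F\subseteq L_e$, or a fixed index if there is none. This choice is automatic by Fact 2.1.

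Consider a fat text for $L\in\mathcal L$. Since $F\subseteq L$ and each word of $L$ eventually stays in $F$, the test for a fixed $e$ eventually agrees with $D_e\subseteq L\subseteq L_e$. By (1), this says $L=L_e$. Only finitely many indices precede the least index of $L$, so the conjectures converge to that index. $\square$

When the multiplicities are finite, a word may be discarded from $F$ and never return. We therefore need a second test for $D_e\subseteq L$.

Identify the letters of $\Sigma$ with the digits $1,\dots,|\Sigma|$. Let $\nu(x)$ be the value of $x$ as a numeral in base $|\Sigma|+1$, least significant digit first. The map $\nu$ is injective, and it is automatic when integers are written in this base. If $D_e\neq\emptyset$, list it as $x_1,\dots,x_p$ in increasing order of $\nu$, put $x_{p+1}=x_1$, and define
$$w_e(x_i)=\nu(x_{i+1})-\nu(x_i)\qquad(1\le i\le p).$$
All other data have weight $0$. The word $x_p$ and the cyclic successor function on $D_e$ are first-order definable from $e$. So $e\mapsto x_p$ and $(e,x)\mapsto w_e(x)$ are automatic; the number $p$ is never computed.

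The weights sum to $0$, and those of $x_1,\dots,x_{p-1}$ are positive. Hence, for every language $L$,
$$D_e\subseteq L\iff x_p\in L\ \text{ and }\sum_{x\in D_e\cap L}w_e(x)=0. \tag{2}$$

**Theorem 3.3** (Hölzl et al. (2017))**.** *If $\mathcal L$ satisfies the tell-tale condition, then it is verifiable from balanced text.*

**Proof.** We combine Lemma 3.1 with (2).

**Algorithm.** The verifier keeps $e$, the set $F$, a cycle counter, and a bit recording whether a word outside $L_e$ has appeared. It also keeps three integers, initially $0$:

- $m$, the latest cycle in which a word $y\le c_e$ was accepted;
- $k$, the number of occurrences of $x_p$ so far;
- $s$, the total weight of the data so far.

It says *yes* exactly when no word outside $L_e$ has appeared and at least one of the following holds:
$$\text{(A)}\quad D_e\subseteq F;\qquad\qquad\text{(B)}\quad s=0\ \text{ and }\ 0<k\le m.$$
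If $D_e=\emptyset$, then $k$ and $s$ stay $0$. All these updates and tests are automatic.

**Verification.** Take a balanced text for $L\in\mathcal L$ with common multiplicity $n\in\{1,2,\dots,\infty\}$. The bit decides $L\subseteq L_e$ in the limit. By (1), it remains to show that "(A) or (B)" eventually agrees with $D_e\subseteq L$. This is immediate if $D_e=\emptyset$. Otherwise let $m^*$ be the final value of $m$, which exists by Lemma 3.1.

- *Case $n>m^*$.* Every word of $L$ occurs after cycle $m^*$. By Lemma 3.1 with $c=c_e$, test (A) eventually agrees with $D_e\subseteq L$. Test (B) is eventually false, because $k$ either stays $0$ or exceeds $m^*$.
- *Case $n\le m^*$.* Now $n$ is finite, so $s$ settles on $n\sum_{x\in D_e\cap L}w_e(x)$. The counter $k$ settles on $n$ if $x_p\in L$ and stays $0$ otherwise. By (2), test (B) eventually agrees with $D_e\subseteq L$. Test (A) can hold only if $D_e\subseteq L$, because $F\subseteq L$. $\square$

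## 4. Thick text

An automatic machine cannot append a whole word to an archive in one cycle, but it can append one symbol. On thick text this is fast enough. A *translator* is defined like a learner, except that in each cycle it outputs a word or $\#$.

**Theorem 4.1.** *There is an automatic translator which, for every $L\subseteq\Sigma^*$, turns each thick text for $L$ into a fat text for $L$.*

**Proof.** Let $\langle$ and $\rangle$ be two new symbols.

**Algorithm.** There are four registers, initially empty: the word $x$ being copied, the uncopied rest $r$ of $\langle x\rangle$, the archive $u$, and a copy $v$ of the archive which is being replayed. On datum $y$, perform the following steps.

1. If $y\ne\#$, and $r=\varepsilon$ or $y<x$, set $x:=y$ and $r:=\langle y\rangle$.
2. If $r\ne\varepsilon$, move the first symbol of $r$ to the end of $u$.
3. If $v=\varepsilon$, set $v:=u$; otherwise delete the first symbol of $v$.
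4. If $v$ begins with $\langle z\rangle$ for some $z\in\Sigma^*$, output $z$; otherwise output $\#$.

Each step is automatic.

**Verification.** The archive grows only at its end, and Steps 3 and 4 scan it again and again. So a word $z$ is output infinitely often if $\langle z\rangle$ ever appears in $u$, and never otherwise. The archive is a concatenation of prefixes of strings $\langle y\rangle$ with $y\in L$, so $\langle z\rangle$ can appear only if $z\in L$.

Conversely, let $z\in L$. Call an occurrence of $z$ *quiet* if no smaller word occurs within $|z|+1$ cycles before or after it. Copying a word $y\le z$ takes at most $|z|+2$ cycles. At a quiet occurrence, therefore, no smaller word is still being copied, and after Step 1 a copy of $z$ is in progress. No smaller word arrives in time to interrupt it, so $\langle z\rangle$ enters the archive.

It remains to find a quiet occurrence. If $z=\varepsilon$, every occurrence is quiet. Otherwise let $f$ witness thickness and put $j=\mathrm{ll}(z)$. The words below $z$ have at most
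$$f(j-1)\left(1+\tfrac16+\tfrac1{36}+\cdots\right)=\tfrac65 f(j-1)$$
occurrences in total. Each of these prevents at most $2(|z|+1)\le4|z|$ occurrences of $z$ from being quiet. Since
$$4|z|\cdot\tfrac65 f(j-1)<6|z|\,f(j-1)<f(j),$$
one of the $f(j)$ occurrences of $z$ is quiet. $\square$

Composing this translator with the learner of Theorem 3.2 gives the result for thick text.

**Corollary 4.2** (Hölzl et al. (2017))**.** *If $\mathcal L$ satisfies the tell-tale condition, then it is automatically learnable from thick text.*

## 5. The characterisation

One diagonal argument gives all the converse directions.

**Proposition 5.1.** *Fix $f:\mathbb N\to\{1,2,\dots,\infty\}$. If some verifier, not necessarily automatic, verifies $\mathcal L$ from $f$-text, then $\mathcal L$ satisfies the tell-tale condition.*

**Proof.** Suppose that $L_e$ has no tell-tale set, and give the verifier the index $e$. Starting from the empty sequence, we build a text in stages. The finite sequence built so far will always consist of pauses and words $x\in L_e$, each occurring at most $f(\mathrm{ll}(x))$ times.

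At stage $i$, the words used so far do not form a tell-tale set, so they lie in some $L_d\subsetneq L_e$. Continue the sequence along an $f$-text for $L_d$ until the verifier issues a further *no*. Then append just enough words that each $x\in L_e$ with $\mathrm{ll}(x)\le i$ has occurred at least $\min\{i,f(\mathrm{ll}(x))\}$ times.

The limit is an $f$-text for $L_e$ on which the verifier says *no* infinitely often, a contradiction. $\square$

**Theorem 5.2** (Hölzl et al. (2017))**.** *For an automatic family $\mathcal L$, each of the following is equivalent to the tell-tale condition:*

- *(a) $\mathcal L$ is recursively learnable from arbitrary text;*
- *(b) $\mathcal L$ is verifiable from balanced text;*
- *(c) $\mathcal L$ is verifiable from thick text;*
- *(d) $\mathcal L$ is automatically learnable from fat text;*
- *(e) $\mathcal L$ is automatically learnable from thick text.*

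**Proof.** Every learner yields a verifier for the same texts: store $e$, and say *yes* when the current conjecture $d$ satisfies $L_d=L_e$. By Fact 2.1, this verifier is automatic if the learner is. Hence each of (a)–(e) implies the tell-tale condition by Proposition 5.1, and (e) implies (c).

Conversely, the tell-tale condition gives (d), (b) and (e) by Theorem 3.2, Theorem 3.3 and Corollary 4.2. For (a), a recursive learner stores its text $T$. On receiving $T(i)$, it feeds $T(0),\dots,T(i)$ to the learner from (d) and repeats that learner's latest conjecture. These blocks together form a fat text for the same language. $\square$

This completes the proof of the main result. Theorem 4.2 of Hölzl et al. (2017) makes one further assertion, which the same tools also give. A learner *partially learns* $L$ from a text if exactly one index is conjectured infinitely often and this is an index of $L$. The fat-text case below is due to Jain, Luo and Stephan (2012).

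**Proposition 5.3.** *Every automatic family is automatically partially learnable from fat text and from thick text.*

**Proof.** By Theorem 4.1 it suffices to treat fat text. Maintain $F$ as in Section 3. If no word is accepted in the current cycle and $F\in\mathcal L$, conjecture the least index of $F$. Otherwise conjecture the index $d$ of the stored pair $(d,y)$, or a fixed index while $F$ is empty.

Let $e$ be the least index of the target $L$. If $L$ is finite, then eventually $F=L$ and the conjectures converge to $e$.

Let $L$ be infinite. For each word $c$, eventually $F[c]=L[c]$ and $\max F>c$, so each incorrect index is conjectured only finitely often. Once $F$ is nonempty, only least indices are conjectured. Finally, let $y\in L$. The last accepted word $\le y$ is $y$ itself, since accepting a smaller word leaves $y$ outside $F$. In that cycle $F$ becomes $L[y]$ by Lemma 3.1. For all sufficiently large $y$ the index then stored is $e$, so $e$ is conjectured infinitely often. $\square$

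## 6. Conclusion

The characterisation follows from one update rule, one telescoping identity, one translator and one diagonal argument. Table 1 shows what each of them replaces.

| Part | Hölzl et al. (2017) | Present proof |
|---|---|---|
| Fat text | Cited from Jain, Luo and Stephan | Lemma 3.1 and a least-index rule |
| Balanced text | Cardinality and division computed over many cycles, with restarts | Lemma 3.1 and a running sum tested for zero |
| Thick text | Buffer, Turing machine simulation and Angluin's learner | Four steps producing a fat text |
| Necessity | Reduction to Angluin's theorem | One direct argument for all $f$-texts |

Table 1: Comparison of the two proofs

We have not revisited the separate results of Hölzl et al. (2017) on exponential text and on partial verification. Nor does the argument answer their question whether the tell-tale condition suffices for automatic *learning* from balanced text. The weights $w_e$ depend on $e$ and are summed from the start of the text, which a verifier can do because it receives $e$ first.
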